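# Guaranteed Low-Tubal-Rank Tensor Completion with a Constant Fraction of Adversarial Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

The tensor singular value decomposition (t-SVD) models multiway data by one low-rank matrix at each frequency. Such data are often both incomplete and grossly corrupted. Existing guarantees either require randomly placed outliers or tolerate a fraction of them that vanishes as the rank grows. This paper gives a polynomial-time algorithm with neither restriction. Consider an $n\times n\times n_3$ tensor with uniformly random singular subspaces, arbitrary singular values, total multi-rank $s_r$, and tubal rank $r$ with $r^4n_3\le n^{2-\Omega(1)}$. The algorithm recovers it from $O(n(s_r+\log^3n))$ random entries, even if an adversary who sees the tensor and the sample corrupts a constant fraction of the observations in every horizontal and lateral slice. Arbitrary dense noise is amplified only by a constant. The constants and the linear convergence rate do not depend on the rank, the tube length or the condition number. In contrast, the standard convex program can fail once the outlier fraction exceeds $s_r^{-1/2}$. The main obstacle is that, for long tubes, the column space of the tensor violates the fourth-moment inequality normally used to exclude sparse vectors. We show that it suffices to certify this inequality on a much thinner two-sided space.

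## 1 Introduction

Videos, hyperspectral images and multichannel recordings are naturally stored as three-way arrays. Their entries may be missing, and the recorded ones may be wrong in an organized way: an object hides part of a scene, or a sensor fails for many frames. We study the recovery of a tensor $\mathcal X_\star\in\mathbb R^{n\times n\times n_3}$ from

$$\mathcal Y_{ijk}=(\mathcal X_\star+\mathcal S_\star+\mathcal N)_{ijk},\qquad (i,j,k)\in\Omega. \tag{1}$$

Here $\Omega$ contains each index independently with probability $p$, the tensor $\mathcal S_\star$ is sparse, and $\mathcal N$ is small in Frobenius norm. Both $\mathcal S_\star$ and $\mathcal N$ may depend on $\mathcal X_\star$ and on $\Omega$.

### 1.1 Robust Low-rank Tensor Estimation

In the t-SVD model (Kilmer et al., 2013; Kernfeld et al., 2015), a unitary transform is applied along the third mode, and the resulting frontal slices have small ranks $\mathbf r=(r_1,\dots,r_{n_3})$. The tubal rank is $r=\max_lr_l$, and $s_r=\sum_lr_l$. The model has $\sum_lr_l(2n-r_l)\ge ns_r$ degrees of freedom.

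**Motivating examples.** Model (1) contains three standard problems.

- *Tensor robust PCA* is the case $p=1$.
- *Tensor completion* is the case $\mathcal S_\star=0$.
- *Robust tensor completion* allows missing entries and outliers together.

These problems do not split into matrix problems. One bad entry in a tube can spoil that position in every transformed slice. A sparse tensor can also be concentrated in very few transformed slices. For $q$ dividing $n$ and $n_3$, let

$$\mathcal S^{(q)}_{ijk}=\mathbf 1\{i+j+k\equiv0 \bmod q\}. \tag{2}$$

This tensor occupies a $1/q$ fraction of every tube in all three modes. Its discrete Fourier transform (DFT) has only $q$ nonzero slices, each of rank one with entries of equal modulus. Within any one slice it looks like a perfectly incoherent part of the signal.

### 1.2 Main Contributions

We work with random singular subspaces and any flat unitary transform, such as the DFT or the discrete cosine transform (DCT). Under the rank condition $r\|\mathbf r\|_2\le n^{1-\eta}$, for any fixed $\eta>0$, one algorithm has all the following guarantees (Theorem 2).

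- *Outliers.* It tolerates a constant fraction of adversarial outliers in every horizontal and lateral slice. For $p=1$ this includes a constant fraction of every mode-3 tube, or of all frames.
- *Samples.* It needs $O(n(s_r+\log^3n))$ entries. This is the order of the degrees of freedom once $s_r\ge\log^3n$.
- *Noise.* Its error is at most a constant times the noise level.
- *Conditioning.* It reaches relative error $\epsilon$ in $O(\log(1/\epsilon))$ iterations for arbitrary singular values, without being told the multi-rank.

For an $n\times n\times n$ tensor, the tubal rank may be nearly $n^{1/4}$. For bounded tubal rank, the tube length may be nearly $n^2$. Each iteration solves semidefinite programs of large polynomial size. The result therefore concerns polynomial-time solvability, and we report no experiments.

**Approach.** An estimate that has absorbed a tensor such as (2) fits the data perfectly, so the algorithm must inspect the estimate itself. The usual way to certify that a subspace of $\mathbb R^m$ has no sparse vector is the inequality $\|x\|_4^4\le C\|x\|_2^4/m$. It can hold only in dimension $O(\sqrt m)$, because a $k$-dimensional subspace contains a unit vector with a squared entry of at least $k/m$.

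When all $r_l=r$, the column space of $\mathcal X_\star$ has dimension $rn_3$ in $\mathbb R^{nn_3}$. The inequality then forces $r^2n_3=O(n)$, which leaves only bounded rank for cubic tensors. We certify it instead for tensors whose columns *and* rows are both constrained. This space has dimension $r^2n_3$ in $\mathbb R^{n^2n_3}$, so the obstruction moves to $r^4n_3\asymp n^2$, which our theorem nearly reaches.

The estimation error does not lie in this two-sided space. An identity involving two reflections splits it into a two-sided part, two parts tangent to the true tensor, and a remainder at most one third as large. The tangent parts are dense because the true subspaces are random, and that fact never has to be certified.

### 1.3 Related Work

**Robust estimation under the t-SVD.** Convex programs tolerate a constant fraction of outliers whose positions are random (Lu et al., 2020), also with missing entries (Jiang and Ng, 2017; Song et al., 2020). Deterministic outliers are studied by Shen et al. (2020), Qiu et al. (2022) and Wu (2025), with tolerances that decrease with the rank. Cai et al. (2026) consider a different sampling design.

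Our starting point is Wu (2025), who adapts scaled gradient descent (Tong et al., 2021) to the t-SVD. With incoherence $\mu$ and condition number $\kappa$, the robust PCA theorem there allows a fraction at most $10^{-4}/(\mu\kappa s_r^{3/2})$ of each tube. If no transformed slice vanishes, this is less than one entry per mode-3 tube. The robust completion theorem there loses a further factor $p$ and requires $p\gtrsim s_r^{3/2}/n_3$. That algorithm is far cheaper than ours.

**Matrix recovery.** For incoherent matrices, the adversarial tolerance per row and column is of order $1/(\mu r)$ (Netrapalli et al., 2014). Yi et al. (2016) and Cherapanamjeri et al. (2017) allow missing entries, and our trimming step is a variant of the one in Yi et al. Kelner et al. (2023) complete matrices whose singular subspaces are far from sparse vectors, with noise amplification $r^{1.5+o(1)}$.

**Sum-of-squares methods.** Fourth-moment certificates for random subspaces are due to Barak et al. (2012). They were used to find planted sparse vectors by Barak et al. (2014) and Hopkins et al. (2016). Searching for an estimate together with its certificate follows Hopkins and Li (2018) and Kothari et al. (2018). Our reflection identity is the triple-angle formula behind amplitude amplification (Brassard et al., 2002). The uniform Gaussian approximation in Appendix D.2 is an analogue of a theorem of Cherapanamjeri and Nelson (2022) for randomized Hadamard transforms.

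### 1.4 Paper Organization

Section 2 fixes notation. Section 3 states the algorithm and its guarantees. Section 4 derives the theorems from three lemmas, and Section 5 lists open questions. The appendices prove the lemmas.

## 2 Notations and Preliminaries

**Notations.** Put $d=nn_3$ and $N=n^2n_3$. The horizontal slices $\mathcal A(i,:,:)$ and lateral slices $\mathcal A(:,j,:)$ are treated as vectors in $\mathbb R^d$. The norms $\|\cdot\|_1$, $\|\cdot\|_4$ and $\|\cdot\|_\infty$ are entrywise. We write $\circ$ for the entrywise product and a bar for complex conjugation. The tensor $\mathcal A_\Gamma$ agrees with $\mathcal A$ on $\Gamma$ and vanishes elsewhere. The map $\operatorname{soft}_\zeta$ sends each entry $x$ to $\operatorname{sgn}(x)(|x|-\zeta)_+$. Define

$$\|\mathcal A\|_h^2=\frac1d\sum_i\|\mathcal A(i,:,:)\|_1^2,\qquad \|\mathcal A\|_v^2=\frac1d\sum_j\|\mathcal A(:,j,:)\|_1^2.$$

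Their sampled versions are $\|\mathcal A\|_{h,\Omega}=p^{-1}\|\mathcal A_\Omega\|_h$ and $\|\mathcal A\|_{v,\Omega}=p^{-1}\|\mathcal A_\Omega\|_v$. Throughout, $n\ge3$ and $n_3\le n^2$.

### 2.1 Tensor Singular Value Decomposition

Let $\Phi\in\mathbb C^{n_3\times n_3}$ be unitary. We assume that

$$|\Phi_{lk}|^2\le\nu/n_3,\qquad \Phi_{l^*k}=\overline{\Phi_{lk}}$$

for a constant $\nu\ge1$ and an involution $l\mapsto l^*$. The DFT and the Hadamard transform have $\nu=1$, and the DCT has $\nu\le2$. Kronecker products of DFTs also have $\nu=1$, so higher-order tensors are covered by merging the transformed modes.

Let $\psi_l=(\overline{\Phi_{lk}})_k$. Every tensor has a unique expansion $\mathcal A=\sum_lA_l\otimes\psi_l$, where the $A_l$ are its *transformed slices*. All our tensors are real, which means $A_{l^*}=\overline{A_l}$. Fix a set $L$ containing one index from each orbit $\{l,l^*\}$.

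The t-product $\mathcal A\mathcal B$ has transformed slices $A_lB_l$, and the identity $\mathcal I$ has transformed slices $I$. A tensor is *self-adjoint* if all its transformed slices are Hermitian. We have $\|\mathcal A\|_F^2=\sum_l\|A_l\|_F^2$. The norms $\|\mathcal A\|=\max_l\|A_l\|$ and $\|\mathcal A\|_*=\sum_l\|A_l\|_*$ are dual. Transposing every frontal slice reverses products and exchanges horizontal and lateral slices.

For self-adjoint $\mathcal P,\mathcal Q$ and $l\in L$, define the real symmetric $N\times N$ matrix

$$T_l=\sum_{m\in\{l,l^*\}}P_m\otimes\overline{Q_m}\otimes\psi_m\psi_m^H. \tag{3}$$

It represents the map $\mathcal A\mapsto\mathcal P\mathcal A\mathcal Q$ restricted to the slices $l$ and $l^*$.

### 2.2 Sums of Squares

Consider a system of polynomial equations in real variables. A scalar or matrix inequality $M\succeq0$ is included as the equation $M=BB^H$ with new variables $B$.

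Write $f\le_{\rm sos}g$ if $g-f$ is a sum of squares plus a polynomial combination of the equations, with all terms of degree at most $20$. A *pseudo-expectation* is a linear functional $\widetilde{\mathbb E}$ on polynomials of degree at most $20$ such that $\widetilde{\mathbb E}1=1$ and $\widetilde{\mathbb E}f\ge0$ whenever $0\le_{\rm sos}f$. Evaluation at a solution is an example.

Pseudo-expectations form the feasible set of a semidefinite program of polynomial size, and they obey the Cauchy–Schwarz inequality. In particular, for a tensor $\mathcal A$ of polynomials of degree at most $5$,

$$\|\widetilde{\mathbb E}\mathcal A\|_F^2\le\widetilde{\mathbb E}\|\mathcal A\|_F^2,\qquad \|\widetilde{\mathbb E}\mathcal A\|_4^4\le\widetilde{\mathbb E}\|\mathcal A\|_4^4. \tag{4}$$

## 3 Main Results

### 3.1 Models and Assumptions

The ground truth satisfies $\mathcal X_\star=\mathcal P_\star\mathcal X_\star\mathcal Q_\star$, where the $l$-th transformed slices of $\mathcal P_\star$ and $\mathcal Q_\star$ are orthogonal projections of rank $r_l$. All assumptions on the ground truth concern this pair. Let $J=I-\mathbf 1\mathbf 1^T/n$.

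**Definition 1 (Certified pair).** A pair $(\mathcal P,\mathcal Q)$ of self-adjoint tensors is *$(s,\Lambda)$-certified* if the following hold.

- (C1) $\mathcal P^2=\mathcal P$ and $\mathcal Q^2=\mathcal Q$.
- (C2) $\sum_{l=1}^{n_3}(P_l)_{ii}\le s/n$ for every $i$, and likewise for $\mathcal Q$.
- (C3) $J(P_l\circ\overline{P_m})J\preceq(\Lambda/n)I$ for all $l,m\in L$, and likewise for $\mathcal Q$.
- (C4) $\sum_{l,m\in L,\ l\ne m}T_l\circ T_m\preceq(\Lambda/N)I$.

Condition (C2) is standard tensor incoherence with $s=\mu s_r$. Condition (C4) couples rows, columns and frequencies, and it is what excludes (2). The next condition is used only in the analysis.

**Definition 2 (Light tails).** The pair $(\mathcal P_\star,\mathcal Q_\star)$ has *$\Lambda$-light tails* if

$$\big\|\operatorname{soft}_{\Lambda\|x\|_2/\sqrt d}(x)\big\|_2\le10^{-3}\|x\|_2$$

whenever $x$ is a lateral slice of a tensor $\mathcal P_\star\mathcal A$ or a horizontal slice of a tensor $\mathcal A\mathcal Q_\star$.

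**Definition 3 (Random subspaces).** In the *random subspace model*, the ranges of $P_{\star l}$ and $Q_{\star l}$, for $l\in L$, are independent and uniformly distributed $r_l$-dimensional subspaces. They lie in $\mathbb R^n$ if $l=l^*$ and in $\mathbb C^n$ otherwise. They are independent of $\Omega$.

**Definition 4 (Corruptions).** The pair $(\mathcal S_\star,\mathcal N)$ is *$(\alpha,\omega)$-admissible* if $(\mathcal S_\star)_\Omega$ has at most $\alpha pd$ nonzero entries in each horizontal and each lateral slice, and $\|\mathcal N_\Omega\|_F\le\sqrt p\,\omega$.

This sparsity condition is weaker than the tube-wise condition of Wu (2025).

### 3.2 Robust Tensor Completion

Given a center $\mathcal Z$ and a radius $\epsilon>0$, consider the following system in a tensor $\mathcal X$ and self-adjoint tensors $\mathcal P,\mathcal Q$:

$$\text{(C1)–(C4)},\qquad \mathcal P\mathcal X=\mathcal X=\mathcal X\mathcal Q,\qquad \|\mathcal X-\mathcal Z\|_F^2\le\epsilon^2. \tag{5}$$

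Let $\mathbb K(\mathcal Z,\epsilon)$ be the convex set of all $\widetilde{\mathbb E}\mathcal X$, where $\widetilde{\mathbb E}$ is a pseudo-expectation for (5).

**Algorithm 1.**

*Input:* the observations, $\Phi$, $p$, the parameters $s,\Lambda,\alpha,C_1$, a noise bound $\omega$, and a radius $\epsilon_0\ge\max(\|\mathcal X_\star\|_F,C_1\omega)$.

*Initialization:* $\mathcal X_0=0$.

*Updates:* for $t=0,1,\dots$

1. Choose any $\mathcal Z_t\in\mathbb K(\mathcal X_t,\epsilon_t)$.
2. In each horizontal slice, find the $\lfloor\alpha pd\rfloor$ observed entries where $|\mathcal Y-\mathcal Z_t|$ is largest, and replace $\mathcal Y$ by $\mathcal Z_t$ there. Call the result $\mathcal Y^h$. Form $\mathcal Y^v$ from $\mathcal Y$ in the same way using lateral slices.
3. Let $\mathcal X_{t+1}$ minimize $\|\mathcal X-\mathcal Y^h\|_{h,\Omega}+\|\mathcal X-\mathcal Y^v\|_{v,\Omega}$ over $\mathcal X\in\mathbb K(\mathcal X_t,\epsilon_t)$.
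4. Set $\epsilon_{t+1}=\max(0.8\epsilon_t,C_1\omega)$.

**Theoretical guarantees.** The first theorem concerns a fixed pair of subspaces.

**Theorem 1.** *For all $\Lambda,\nu\ge1$ there are constants $\alpha>0$ and $C_1$ with the following property. Let $(\mathcal P_\star,\mathcal Q_\star)$ be $(s,\Lambda)$-certified with $\Lambda$-light tails. Suppose that $s\ge\log^3n$ and $pN\ge C_1ns$. With probability at least $1-2n^{-10}$ over $\Omega$, the iterates of Algorithm 1 satisfy*

$$\|\mathcal X_t-\mathcal X_\star\|_F\le\max\big(0.8^t\epsilon_0,\ C_1\omega\big)\qquad\text{for all }t\ge0, \tag{6}$$

*simultaneously for every $\mathcal X_\star=\mathcal P_\star\mathcal X_\star\mathcal Q_\star$ and every $(\alpha,\omega)$-admissible pair $(\mathcal S_\star,\mathcal N)$.*

Our main result applies it to random subspaces.

**Theorem 2.** *For all $\eta\in(0,1)$ and $\nu\ge1$ there are constants $\alpha>0$, $\Lambda$, $C_1$ and $n_0$ with the following property. In the random subspace model, suppose that $n\ge n_0$ and*

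$$r\|\mathbf r\|_2\le n^{1-\eta},\qquad pN\ge4C_1n(s_r+\log^3n). \tag{7}$$

*Run Algorithm 1 with $s=pd/C_1$. With probability at least $1-n^{-9}$, the bound (6) holds simultaneously for every $\mathcal X_\star=\mathcal P_\star\mathcal X_\star\mathcal Q_\star$ and every $(\alpha,\omega)$-admissible pair $(\mathcal S_\star,\mathcal N)$.*

The rank condition holds whenever $r^4n_3\le n^{2-2\eta}$. For $\omega=0$ the iterates converge to $\mathcal X_\star$. An error of order $\omega$ is unavoidable, since noise proportional to $\mathcal X_\star$ cannot be told apart from the signal.

We state the algorithm with exact solutions of its convex programs. The variables in (5) are bounded, so a redundant ball constraint may be added. The identities in our proof have coefficients bounded by a polynomial in $N$ and $\epsilon_0/\epsilon_t$, after scaling to $\epsilon_t=1$. The proof also gives contraction by $0.75$ where $0.8$ is needed. Solving to inverse-polynomial accuracy in these quantities therefore suffices, and an iteration takes time polynomial in the input length and $\log(\epsilon_0/\epsilon_t)$.

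### 3.3 Limits

Incoherence alone cannot replace our assumptions, and the standard convex program cannot replace our algorithm. Take $\Phi$ to be the DFT, $p=1$ and $\mathcal N=0$.

**Proposition 1.** *(a) If $n_3$ divides $n$, there are two tensors with tubal rank one and $\mu=\kappa=1$ that differ in only a $1/n_3$ fraction of every tube in all three modes.*

*(b) Let $q$ divide $n$ and $n_3$. Let $\mathcal X_\star$ be any tensor whose transformed slices have total rank $s_r>q^2$, and let $\mathcal Y=\mathcal X_\star+\mathcal S^{(q)}$. There is no $\lambda\ge0$ for which $\mathcal X_\star$ minimizes $\|\mathcal X\|_*+\lambda\|\mathcal Y-\mathcal X\|_1$.*

*Proof.* Expand the indicator (2) in characters modulo $q$. This gives $q$ nonzero transformed slices, each of rank one, with singular value $\sqrt N/q$ and flat singular vectors. For (a), take $\mathcal S^{(n_3)}$ and $2\mathcal S^{(n_3)}$.

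For (b), suppose that $\mathcal X_\star$ is a minimizer. Comparison with $\mathcal Y$ gives $\lambda N/q\le\|\mathcal S^{(q)}\|_*=\sqrt N$. Next, lower all nonzero singular values of $\mathcal X_\star$ by a small $\delta$. The nuclear norm falls by $\delta s_r$, and the $\ell_1$ norm rises by at most $\delta\sqrt{Ns_r}$. Hence $\sqrt{s_r}\le\lambda\sqrt N\le q$, a contradiction. ∎

There is also conditional evidence that some rank restriction is necessary. In the planted sparse vector problem one observes $[v,G]O$, where $v\in\mathbb R^{2n}$ is Bernoulli–Gaussian, $G$ is a Gaussian matrix with $r$ columns, and $O$ is orthogonal. The upper half of this matrix times the transpose of its lower half is $G_1G_2^T+v_1v_2^T$. Place this product in the zero-frequency slice. If $v$ has density $\alpha/2$, the result is with high probability an instance of our model, and its outliers reveal $v$. Mao and Wein (2021) conjecture that finding $v$ is intractable for $r\gg\sqrt n$, and they prove low-degree lower bounds in that range.

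## 4 Proof Sketch

We reduce both theorems to three lemmas. In Lemmas 1 and 2, the pair $(\mathcal P_\star,\mathcal Q_\star)$ and the parameter $s$ are as in Theorem 1. Call $\Delta$ an *$\epsilon$-error* if $\Delta\in\mathbb K(\mathcal Z,\epsilon)-\mathcal X_\star$ for some $\mathcal X_\star=\mathcal P_\star\mathcal X_\star\mathcal Q_\star$ and some $\mathcal Z$ with $\|\mathcal Z-\mathcal X_\star\|_F\le\epsilon$.

### 4.1 Proof Outline for a Certified Pair

The first lemma says that an error of size close to $\epsilon$ cannot be sparse.

**Lemma 1 (Large errors are dense).** *There is $C_2=C_2(\Lambda,\nu)$ such that every $\epsilon$-error satisfies*

$$\|\Delta\|_F^2\le C_2\epsilon\big(\|\Delta\|_h+\|\Delta\|_v\big)+0.7\epsilon\|\Delta\|_F.$$

The second lemma transfers the mixed norms to the sample.

**Lemma 2 (Uniform sampling bound).** *There is $C_3=C_3(\nu)$ such that the following holds with probability at least $1-n^{-10}$ if $0<\alpha\le1/2$ and $pd\ge C_3\alpha^{-2}s$. Each horizontal slice has between $pd/2$ and $2pd$ observed entries. Moreover,*

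$$\|\Delta\|_h\le\|\Delta\|_{h,\Omega}+12\alpha\epsilon,\qquad \|\Delta_\Gamma\|_{h,\Omega}\le21\sqrt\alpha\,\epsilon$$

*for all $\epsilon>0$, all $\epsilon$-errors $\Delta$, and all $\Gamma\subseteq\Omega$ with at most $\alpha pd$ entries in each horizontal slice. The same statement holds for lateral slices and $\|\cdot\|_v$.*

*Proof of Theorem 1.* Choose $\alpha\le1/2$ with $276C_2\sqrt\alpha\le0.015$. Then choose $C_1\ge\max(1600C_2,C_3\alpha^{-2})$. Work on the two events of Lemma 2.

We prove $\|\mathcal X_t-\mathcal X_\star\|_F\le\epsilon_t$ by induction. It holds for $t=0$. Assume it for $t$ and put $\epsilon=\epsilon_t\ge C_1\omega$. The true tensors solve (5), so $\mathcal X_\star\in\mathbb K(\mathcal X_t,\epsilon)$.

Let $\mathcal G=\mathcal Y-\mathcal Z_t$ and $\mathcal U=\mathcal X_\star-\mathcal Z_t+\mathcal N$. Let $\Gamma$ be the set of corrupted observations, and let $\Gamma'$ be the set replaced in forming $\mathcal Y^h$. Then $\mathcal G=\mathcal U$ on $\Omega\setminus\Gamma$, and on $\Omega$ we have

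$$\mathcal Y^h-\mathcal X_\star=\mathcal N-\mathcal U_{\Gamma'}-\mathcal U_{\Gamma\setminus\Gamma'}+\mathcal G_{\Gamma\setminus\Gamma'}.$$

In each horizontal slice, $\Gamma'$ has at least as many entries as $\Gamma$ and contains the largest values of $|\mathcal G|$. Thus

$$\|\mathcal G_{\Gamma\setminus\Gamma'}\|_{h,\Omega}\le\|\mathcal G_{\Gamma'\setminus\Gamma}\|_{h,\Omega}=\|\mathcal U_{\Gamma'\setminus\Gamma}\|_{h,\Omega}.$$

Cauchy–Schwarz gives $\|\mathcal N\|_{h,\Omega}\le\sqrt2\,\omega$. Applying Lemma 2 to $\mathcal Z_t-\mathcal X_\star$ on the three sets yields

$$\|\mathcal Y^h-\mathcal X_\star\|_{h,\Omega}\le6\omega+63\sqrt\alpha\,\epsilon.$$

The same bound holds for $\|\mathcal Y^v-\mathcal X_\star\|_{v,\Omega}$.

Put $\Delta=\mathcal X_{t+1}-\mathcal X_\star$. By optimality of $\mathcal X_{t+1}$, the triangle inequality and Lemma 2,

$$\|\Delta\|_h+\|\Delta\|_v\le4(6\omega+63\sqrt\alpha\,\epsilon)+24\alpha\epsilon\le24\omega+276\sqrt\alpha\,\epsilon\le0.03\epsilon/C_2.$$

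Lemma 1 now shows that $x=\|\Delta\|_F/\epsilon$ obeys $x^2\le0.03+0.7x$. Hence $x\le0.75$, which closes the induction. ∎

### 4.2 Proof Outline for Random Subspaces

**Lemma 3 (Random pairs).** *There is $\Lambda=\Lambda(\eta,\nu)$ such that the following holds in the random subspace model for $n\ge n_0(\eta,\nu)$. If $r\|\mathbf r\|_2\le n^{1-\eta}$ and $s\ge4(s_r+\log^3n)$, then with probability $1-O(n^{-10})$ the pair $(\mathcal P_\star,\mathcal Q_\star)$ is $(s,\Lambda)$-certified and has $\Lambda$-light tails.*

*Proof of Theorem 2.* Take $\Lambda$ from Lemma 3 and $\alpha,C_1$ from Theorem 1. By (7), the value $s=pd/C_1$ satisfies the hypotheses of both. Condition on the subspaces and apply Theorem 1. ∎

## 5 Conclusions

Under the rank condition (7), tensors with random singular subspaces can be recovered in polynomial time with a constant adversarial outlier fraction, an order-optimal number of samples and constant noise amplification. Two questions remain.

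- *The rank threshold.* For equal slice ranks we reach nearly $r=(n^2/n_3)^{1/4}$, where the two-sided fourth-moment inequality becomes false. The evidence for hardness starts at $r=\sqrt n$. These thresholds agree for bounded $n_3$, but we do not close the gap for long tubes.
- *A fast algorithm.* It would be useful to combine a spectral test for (C4) with scaled gradient descent and obtain the same robustness at a practical cost.

## A Technical Lemmas

We use the following published bounds. Here $C$ is universal. In later appendices it may depend on $\nu$.

**(F1) Matrix Chernoff bound** (Tropp, 2012, Theorem 1.1). Let $M_i$ be independent positive semidefinite $D\times D$ matrices with $\|M_i\|\le R$ and $\|\sum_i\mathbb EM_i\|\le m$. For $t>0$,

$$\Pr\Big(\Big\|\sum_iM_i\Big\|\ge tR\Big)\le D\Big(\frac{em}{tR}\Big)^t.$$

**(F2) Talagrand's inequality** (Massart, 2000). Let $\xi_a$ be independent and centered, with $|\xi_a|\le1$ and $\mathbb E\xi_a^2\le p$. Let $Z=\sup_f|\sum_a\xi_af_a|$, over a set of vectors with $\|f\|_2\le\sigma$ and $\|f\|_\infty\le b$. Then

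$$\Pr\big(Z>2\mathbb EZ+C\sigma\sqrt{pt}+Cbt\big)\le e^{-t}.$$

**(F3) Independent entries** (Bandeira and van Handel, 2016, Corollary 3.12, applied to the symmetric dilation). Let $M$ be a real $n\times n$ matrix with independent, symmetrically distributed entries of variance at most $p$ and modulus at most $b$. Then

$$\Pr\big(\|M\|>C\sqrt{pn}+Cb\sqrt t\big)\le2ne^{-t}.$$

We also use symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). Bernstein's inequality, Gaussian concentration and the singular value bounds for Gaussian matrices can be found in Vershynin (2018). By the Schur product theorem, $A\preceq A'$ and $B\succeq0$ imply $A\circ B\preceq A'\circ B$.

## B Proof of Lemma 1

In this appendix, $\mathcal X,\mathcal P,\mathcal Q$ are the variables of (5), and identities hold modulo its equations. Write $\mathcal P^\perp=\mathcal I-\mathcal P$ and $\mathcal Q^\perp=\mathcal I-\mathcal Q$. By (C1), any tensor $\mathcal A$ of polynomials satisfies

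$$\|\mathcal P\mathcal A\|_F^2+\|\mathcal P^\perp\mathcal A\|_F^2=\|\mathcal A\|_F^2=\|(2\mathcal P-\mathcal I)\mathcal A\|_F^2. \tag{8}$$

The same holds for $\mathcal P_\star$, and for $\mathcal Q$ acting on the right.

### B.1 The Two-Sided Fourth-Moment Inequality

**Lemma 4.** *Let $\mathcal W=\mathcal P\mathcal C\mathcal Q$, where the entries of $\mathcal C$ have degree at most one. For a constant $K=K(\Lambda,\nu)$,*

$$\|\mathcal W\|_4^4\le_{\rm sos}\frac KN\|\mathcal W\|_F^4.$$

*Proof.* View tensors as vectors in $\mathbb R^N$, and let $w_l=T_l\mathcal C$ for $l\in L$. Then $\mathcal W=\sum_lw_l$, $T_lw_l=w_l$ and $\sum_l\|w_l\|_2^2=\|\mathcal W\|_F^2$. Split $\mathcal W\circ\mathcal W=u+y$, where

$$u=\sum_lw_l\circ w_l,\qquad y=\sum_{l\ne m}w_l\circ w_m.$$

**Bound of $y$.** We have $\|y\|_2^2=\sum_{l\ne m}\langle T_l\operatorname{diag}(y)T_m,\,w_lw_m^T\rangle$. Since $T_l^2=T_l$,

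$$\|T_l\operatorname{diag}(y)T_m\|_F^2=y^T(T_l\circ T_m)y.$$

Put $\lambda=\Lambda/N$. Completing the square and using (C4) gives

$$2\|y\|_2^2\le_{\rm sos}\lambda^{-1}\sum_{l\ne m}y^T(T_l\circ T_m)y+\lambda\sum_{l\ne m}\|w_l\|_2^2\|w_m\|_2^2\le_{\rm sos}\|y\|_2^2+\lambda\|\mathcal W\|_F^4.$$

Thus $\|y\|_2^2\le_{\rm sos}(\Lambda/N)\|\mathcal W\|_F^4$. This step has degree $20$, the largest degree that we use.

**Bound of $u$.** Let $x=P_lx$ and $x'=P_mx'$ be vectors of polynomials of degree at most three. Put $z=J(x\circ\overline{x'})$. Then

$$\|z\|_2^2=x'^HP_m\operatorname{diag}(\bar z)P_lx,\qquad \|P_m\operatorname{diag}(\bar z)P_l\|_F^2=z^H(P_l\circ\overline{P_m})z.$$

Since $z=Jz$, the previous argument with (C3) gives $\|z\|_2^2\le_{\rm sos}(\Lambda/n)\|x\|_2^2\|x'\|_2^2$. The component of $x\circ\overline{x'}$ along $\mathbf 1$ has squared norm $|x'^Hx|^2/n$. Hence

$$\sum_i|x_i|^2|x_i'|^2\le_{\rm sos}\frac{\Lambda+1}n\|x\|_2^2\|x'\|_2^2. \tag{9}$$

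Apply (9) to the columns of $W_l$ and $W_m$, and then apply its version for $\mathcal Q$ to their rows:

$$\sum_{i,j}|(W_l)_{ij}|^2|(W_m)_{ij}|^2\le_{\rm sos}\frac{\Lambda+1}n\sum_{i,i',j}|(W_l)_{ij}|^2|(W_m)_{i'j}|^2\le_{\rm sos}\frac{(\Lambda+1)^2}{n^2}\|W_l\|_F^2\|W_m\|_F^2.$$

Flatness of $\Phi$ gives $0\le_{\rm sos}u_{ijk}\le_{\rm sos}(4\nu/n_3)\sum_{l\in L}|(W_l)_{ij}|^2$. We may square this inequality, because products of sums of squares are sums of squares. Summing over $i,j,k$ yields

$$\|u\|_2^2\le_{\rm sos}\frac{16\nu^2(\Lambda+1)^2}N\|\mathcal W\|_F^4.$$

Finally, $\|\mathcal W\|_4^4=\|u+y\|_2^2\le_{\rm sos}2\|u\|_2^2+2\|y\|_2^2$. ∎

### B.2 Decomposition of the Error

Let $\mathcal D=\mathcal X-\mathcal X_\star$, so that $\Delta=\widetilde{\mathbb E}\mathcal D$. The constraints give

$$\|\mathcal D\|_F^2\le_{\rm sos}4\epsilon^2,\qquad \mathcal P^\perp\mathcal X_\star=-\mathcal P^\perp\mathcal D,\qquad \mathcal X_\star\mathcal Q^\perp=-\mathcal D\mathcal Q^\perp. \tag{10}$$

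Consequently

$$\mathcal D=\mathcal P\mathcal D\mathcal Q-\mathcal P^\perp\mathcal X_\star-\mathcal X_\star\mathcal Q^\perp+\mathcal P^\perp\mathcal X_\star\mathcal Q^\perp.$$

The last term can be as large as $\mathcal D$. To reduce it, put $\mathcal H=\frac43\mathcal P_\star\mathcal P^\perp\mathcal X_\star$. Since $\mathcal P_\star\mathcal X_\star=\mathcal X_\star$ and $\mathcal P^\perp\mathcal P=0$,

$$\mathcal P^\perp(2\mathcal P_\star-\mathcal I)(2\mathcal P-\mathcal I)\mathcal X_\star=\mathcal P^\perp(4\mathcal P_\star\mathcal P\mathcal X_\star-\mathcal X_\star)=3\mathcal P^\perp(\mathcal X_\star-\mathcal H).$$

Also $\mathcal P^\perp\mathcal H\mathcal Q^\perp=\mathcal P^\perp\mathcal H-\mathcal H\mathcal Q+\mathcal P\mathcal H\mathcal Q$. Therefore $\mathcal D=\mathcal D_1+\mathcal D_2+\mathcal D_3+\mathcal D_4$, where

$$\begin{aligned}
\mathcal D_1&=\mathcal P(\mathcal D+\mathcal H)\mathcal Q,\\
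\mathcal D_2&=\mathcal P^\perp\mathcal H-\mathcal P^\perp\mathcal X_\star,\\
\mathcal D_3&=-\mathcal H\mathcal Q-\mathcal X_\star\mathcal Q^\perp,\\
\mathcal D_4&=\tfrac13\mathcal P^\perp(2\mathcal P_\star-\mathcal I)(2\mathcal P-\mathcal I)\mathcal X_\star\mathcal Q^\perp.
\end{aligned}$$

By (8) and (10), $\|\mathcal H\|_F^2\le_{\rm sos}\frac{64}9\epsilon^2$. Hence

$$\|\mathcal D_b\|_F^2\le_{\rm sos}25\epsilon^2\quad(b=1,2,3),\qquad \|\mathcal D_4\|_F^2\le_{\rm sos}\tfrac49\epsilon^2.$$

Put $\Delta_b=\widetilde{\mathbb E}\mathcal D_b$. These are ordinary real tensors, and $\|\Delta\|_F^2=\sum_b\langle\Delta,\Delta_b\rangle$.

**Bound of $\Delta_1$.** Lemma 4 and (4) give $\|\Delta_1\|_4^2\le25\epsilon^2\sqrt{K/N}$. Let $\zeta=1250\epsilon\sqrt{K/N}$. Then

$$\|\operatorname{soft}_\zeta(\Delta_1)\|_F\le\|\Delta_1\|_4^2/\zeta\le0.02\epsilon.$$

The entries of $\Delta_1-\operatorname{soft}_\zeta(\Delta_1)$ are bounded by $\zeta$, and $\|\Delta\|_1\le\sqrt N\|\Delta\|_h$. Thus

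$$\langle\Delta,\Delta_1\rangle\le1250\sqrt K\,\epsilon\|\Delta\|_h+0.02\epsilon\|\Delta\|_F.$$

**Bounds of $\Delta_2$ and $\Delta_3$.** Since $\mathcal H=\mathcal P_\star\mathcal H\mathcal Q_\star$, linearity gives $\Delta_2=\Delta_2\mathcal Q_\star$ and $\Delta_3=\mathcal P_\star\Delta_3$. Both have Frobenius norm at most $5\epsilon$. Split each horizontal slice of $\Delta_2$ at the threshold in Definition 2, and apply Cauchy–Schwarz over the slices. This gives

$$\langle\Delta,\Delta_2\rangle\le5\Lambda\epsilon\|\Delta\|_h+0.005\epsilon\|\Delta\|_F.$$

The same bound holds for $\Delta_3$ with $\|\Delta\|_v$.

**Bound of $\Delta_4$.** By (4), $\langle\Delta,\Delta_4\rangle\le\frac23\epsilon\|\Delta\|_F$.

Adding the four bounds proves Lemma 1, since $0.02+0.01+\frac23<0.7$. ∎

## C Proof of Lemma 2

We treat horizontal slices. The lateral case follows by transposition. We may assume $\log^3n\le s\le pd$.

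### C.1 A Uniform Law

Let $\mathbb B$ be the convex hull of the following tensors $\mathcal A$:

1. those supported on one horizontal slice, with $\mathcal A=\mathcal A\mathcal Q_\star$ and $\|\mathcal A\|_F\le1$;
2. those equal to the constant $d^{-1/2}$, or to $-d^{-1/2}$, on one horizontal slice and zero elsewhere;
3. those with $\|\mathcal A\|_*\le\sqrt{s/n}$.

For $a=(i,j,k)$, let $e_a$ be the coordinate tensor and let $\delta_a=\mathbf 1\{a\in\Omega\}$. By (C2),

$$\|e_a\mathcal Q_\star\|_F^2=\sum_l|\Phi_{lk}|^2(Q_{\star l})_{jj}\le\nu s/d.$$

Also $\|\mathcal A\|_\infty\le\sqrt{\nu/n_3}\,\|\mathcal A\|_*$. So every $\mathcal A\in\mathbb B$ satisfies

$$\|\mathcal A\|_\infty\le\sqrt{\nu s/d},\qquad \|\mathcal A\|_F^2\le1+s/n. \tag{11}$$

Put $Z=\sup_{\mathcal A\in\mathbb B}|\sum_a(\delta_a-p)(\mathcal A_a)_+|$. Let $\Xi$ have entries $\pm\delta_a$ with independent uniform signs. Symmetrization and contraction give

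$$\mathbb EZ\le4\,\mathbb E\sup_{\mathcal A\in\mathbb B}|\langle\Xi,\mathcal A\rangle|.$$

It suffices to bound the last supremum over each of the three families.

**Families 1 and 2.** Fix a horizontal slice. The supremum over family 1 has second moment $p\sum_l\operatorname{tr}Q_{\star l}\le ps$. The supremum over family 2 has second moment $p$. Apply (F2), take a union bound over the $n$ slices, and integrate the tail. The expected supremum over both families is at most

$$C\big(\sqrt{ps}+\sqrt{p\log n}+\sqrt{s/d}\,\log n\big)\le C\sqrt{ps}.$$

**Family 3.** Here the supremum is $\sqrt{s/n}\,\|\Xi\|$. Each transformed slice of $\Xi$ has independent symmetric entries with second moment $p$. By Bernstein's inequality, all $N$ of these entries have modulus at most

$$b=C\big(\sqrt{p\log n}+n_3^{-1/2}\log n\big),$$

except with probability $n^{-10}$. On the exceptional event we use $\|\Xi\|\le\sqrt N\le n^2$. Otherwise truncate at $b$ and apply (F3) to the real and imaginary parts of every slice. Since $pd\ge\log^3n$, we obtain

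$$\mathbb E\|\Xi\|\le C\big(\sqrt{pn}+b\sqrt{\log n}\big)+n^{-8}\le C\sqrt{pn}.$$

Thus $\mathbb EZ\le C\sqrt{ps}$. By (F2) and (11), $Z\le C\sqrt{ps}$ with probability at least $1-n^{-10}$. For large enough $C_3$, this implies

$$Z\le\alpha p\sqrt d. \tag{12}$$

Assume (12) from now on. Family 2 shows that each horizontal slice has $(1\pm\alpha)pd$ observed entries.

### C.2 Application to the Error

By (10), $\|\Delta\|_F\le2\epsilon$ and $\Delta=\mathcal B+\mathcal R$, where

$$\mathcal B=-\widetilde{\mathbb E}[\mathcal P^\perp\mathcal X_\star],\qquad \mathcal R=\widetilde{\mathbb E}[\mathcal P\mathcal D].$$

Here $\mathcal B=\mathcal B\mathcal Q_\star$ and $\|\mathcal B\|_F\le2\epsilon$.

Let $w\in\mathbb R^n$ be nonnegative with $\|w\|_2\le1$, and let $D_w$ multiply the $i$-th horizontal slice by $w_i$. Since $\sum_iw_i\|\mathcal B(i,:,:)\|_2\le2\epsilon$, we have $D_w\mathcal B\in2\epsilon\mathbb B$.

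For a fixed tensor $\mathcal M$ with $\|\mathcal M\|\le1$, conditions (C1) and (C2) give

$$\|\mathcal PD_w\mathcal M\|_F^2\le_{\rm sos}\sum_l\|P_l\operatorname{diag}(w)\|_F^2=\sum_iw_i^2\sum_l(P_l)_{ii}\le_{\rm sos}s/n.$$

Therefore $\langle\mathcal M,D_w\mathcal R\rangle=\widetilde{\mathbb E}\langle\mathcal PD_w\mathcal M,\mathcal D\rangle\le2\epsilon\sqrt{s/n}$. By duality, $D_w\mathcal R\in2\epsilon\mathbb B$. Hence $D_w\Delta\in4\epsilon\mathbb B$.

For a nonnegative $\tau\in\mathbb R^n$, define

$$h_i=\frac1{\sqrt d}\sum_{j,k}\Big(|\Delta_{ijk}|-\frac{\tau_i}{\sqrt d}\Big)_+,\qquad \hat h_i=\frac1{p\sqrt d}\sum_{j,k}\delta_{ijk}\Big(|\Delta_{ijk}|-\frac{\tau_i}{\sqrt d}\Big)_+.$$

For $t\ge0$ we have $(|x|-t)_+=(x-t)_++(-x-t)_+$. The two tensors with entries $w_i(\pm\Delta_{ijk}-\tau_i/\sqrt d)$ lie in $(4\epsilon+\|\tau\|_2)\mathbb B$. So (12) gives $|\langle w,\hat h-h\rangle|\le2\alpha(4\epsilon+\|\tau\|_2)$. Taking $w$ proportional to the positive and then the negative part of $\hat h-h$ yields

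$$\|\hat h-h\|_2\le3\alpha(4\epsilon+\|\tau\|_2). \tag{13}$$

With $\tau=0$, this is the first inequality of the lemma.

For the second, take $\tau_i=\|\Delta(i,:,:)\|_2/\sqrt\alpha$, so that $\|\tau\|_2\le2\epsilon/\sqrt\alpha$. The bound $(|x|-t)_+\le x^2/(4t)$ gives $h_i\le\alpha\tau_i/4$. Since $\Gamma$ has at most $\alpha pd$ entries in slice $i$,

$$\frac1{p\sqrt d}\|\Delta_\Gamma(i,:,:)\|_1\le\alpha\tau_i+\hat h_i.$$

Together with (13), this gives

$$\|\Delta_\Gamma\|_{h,\Omega}\le4.25\alpha\|\tau\|_2+12\alpha\epsilon\le21\sqrt\alpha\,\epsilon.\qquad∎$$

## D Proof of Lemma 3

We drop the stars. The rank condition gives $r^2\le n^{1-\eta}$ and $s_r\le\|\mathbf r\|_2^2\le n^2$. "With high probability" means probability $1-O(n^{-10})$, simultaneously over all indices involved, for $n\ge n_0$.

Realize $P_l$ as the projection onto the range of an $n\times r_l$ standard Gaussian matrix $G_l$. It is real if $l=l^*$ and complex otherwise, and $G_{l^*}=\overline{G_l}$. Denote its rows by $g_{li}$. With high probability, all singular values of all $G_l$ lie in $(1\pm n^{-1/5})\sqrt n$, and $\|g_{li}\|_2^2\le Cr_l\log n$. In particular,

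$$P_l\preceq\frac2nG_lG_l^H,\qquad (P_l)_{ii}\le\frac{Cr_l\log n}n. \tag{14}$$

Everything said about $\mathcal P$ also applies to $\mathcal Q$.

### D.1 The Certificate

Condition (C1) is immediate. The sum $\sum_l\|g_{li}\|_2^2$ is chi-squared with $s_r$ degrees of freedom. It is therefore at most $2s_r+C\log n$ with high probability, and (14) gives (C2).

**Condition (C3).** Let $m=l$ or $m\notin\{l,l^*\}$. Let $F$ be the matrix with independent rows $g_{li}\otimes\overline{g_{mi}}$. By (14),

$$P_l\circ\overline{P_m}\preceq\frac4{n^2}FF^H.$$

The rows of $F-\mathbb EF$ have covariance at most $2I$. With high probability their squared norms are at most $Cr^2\log^2n\le n^{1-\eta/2}$. Discard rows that exceed this bound and apply (F1) to the outer products of the others. This shows that $\|F-\mathbb EF\|^2\le12n$ with high probability.

Since $J\,\mathbb EF=0$, condition (C3) holds for $\Lambda\ge48$. For indices in different orbits we have $\mathbb EF=0$. Replacing $m$ by $m^*$ therefore also gives

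$$\|P_l\circ P_m\|\le48/n,\qquad \|Q_l\circ Q_m\|\le48/n\qquad(m\notin\{l,l^*\}). \tag{15}$$

**Condition (C4).** Label the elements of $L$ by distinct nonzero vectors in $\mathbb F_2^b$, where $2^b\le2n_3$. For $u\in\mathbb F_2^b$, let $A_u=\{l\in L:\langle u,l\rangle=1\}$. For $l\ne m$, exactly a quarter of the $u$ satisfy $l\in A_u$ and $m\notin A_u$. Writing $T_A=\sum_{l\in A}T_l$, we get

$$\sum_{l\ne m}T_l\circ T_m=\frac4{2^b}\sum_uT_{A_u}\circ T_{L\setminus A_u}. \tag{16}$$

Fix $A=A_u$ and condition on the subspaces indexed by $L\setminus A$. The matrices $M_l=T_l\circ T_{L\setminus A}$, for $l\in A$, are then independent and positive semidefinite.

By unitarity of $\Phi$,

$$\sum_{m=1}^{n_3}(\psi_l\circ\psi_m)(\psi_l\circ\psi_m)^H=\operatorname{diag}(|\psi_l|^2)\preceq\frac\nu{n_3}I.$$

Expanding $M_l$ by (3), we see that on the event (15),

$$\|M_l\|\le R:=2\cdot48^2\nu/N.$$

Next, $\mathbb EP_l=\mathbb EQ_l=(r_l/n)I$, so $\mathbb ET_A\preceq(r^2/n^2)I$. By (14), with high probability the diagonal entries of $T_{L\setminus A}$ are at most $C\|\mathbf r\|_2^2\log^2n/N$. This bound concerns only the conditioned variables. When it holds,

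$$\Big\|\sum_{l\in A}\mathbb EM_l\Big\|\le\frac{r^2}{n^2}\|I\circ T_{L\setminus A}\|\le\frac{Cr^2\|\mathbf r\|_2^2\log^2n}{n^2N}\le n^{-\eta}R.$$

Apply (F1) to $M_l\mathbf 1\{\|M_l\|\le R\}$ with $t=20/\eta$. The failure probability is at most $Nn^{-20}\le n^{-16}$. Take a union bound over $u$, and recall that the truncation is inactive on (15). By (16), condition (C4) holds for $\Lambda\ge160\cdot48^2\nu/\eta$.

### D.2 Light Tails

Up to scaling, a nonzero lateral slice of a tensor $\mathcal P\mathcal A$ has the form

$$x(a)=\sqrt{n_3}\sum_lG_la_l\psi_l^T,\qquad a_{l^*}=\overline{a_l},\qquad \|a\|_2^2=\sum_l\|a_l\|_2^2=1.$$

The singular value bounds give $\|x(a)\|_2^2=(1+o(1))d$, uniformly in $a$. For fixed $a$, the entry $x_{ik}(a)$ is a real centered Gaussian with variance

$$v_a(k)=n_3\sum_l\|a_l\|_2^2|\Phi_{lk}|^2\le\nu\|a\|_2^2.$$

The average of $v_a$ over $k$ is $\|a\|_2^2$.

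Let $g$ be standard normal. Choose $\tau=\tau(\nu)$ with $\mathbb E(\sqrt\nu|g|-\tau)_+^2\le10^{-7}$. The function $f(z)=z^2-(|z|-\tau)_+^2$ is $2\tau$-Lipschitz. For $\|a\|_2\le1$ and a nonnegative profile $v$, set

$$\Psi(a,v)=\frac1d\sum_{i,k}\mathbb E_gf\big(x_{ik}(a)+\sqrt{v(k)}\,g\big).$$

We claim that with high probability

$$\sup_{\|a\|_2\le1}|\Psi(a,0)-\Psi(0,v_a)|=o(1). \tag{17}$$

For unit $a$, subtracting $\Psi(a,0)$ from $\|x(a)\|_2^2/d$ and using (17) gives

$$d^{-1}\|\operatorname{soft}_\tau(x(a))\|_2^2\le10^{-7}+o(1).$$

Thus the claim implies Definition 2 for $\Lambda\ge2\tau$. It remains to prove (17).

**Discretization.** Write $|v|_1$ for the average of $|v(k)|$. On the event of the singular value bounds, $|\Psi(a,0)-\Psi(a',0)|\le4\tau\|a-a'\|_2$. We also have

$$|\Psi(a,v)-\Psi(a,v')|\le2\tau|v-v'|_1^{1/2},\qquad |v_a-v_{a'}|_1\le2\|a-a'\|_2. \tag{18}$$

Since $s_r\le n^2$, we may round the real and imaginary parts of all coordinates of $a$ toward zero to multiples of $n^{-3}$. This changes (17) by $o(1)$.

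Every $v_a$ lies in the convex hull of zero and $n_3$ fixed functions with values in $[0,\nu]$. Sample $\lceil n^{1/4}\rceil$ of these functions independently according to the convex weights. Their average is within $\nu n^{-1/8}$ of $v_a$ in expected $|\cdot|_1$ distance. So the set $\mathbb V$ of all such averages is a deterministic $\nu n^{-1/8}$-net for the profiles, and $\log|\mathbb V|\le Cn^{1/4}\log n$.

**One scale.** Order $L$ by decreasing $\|a_l\|_2$. Let $a^j$ be the restriction of $a$ to the orbits in positions $2^j,\dots,2^{j+1}-1$. Let $a^{\le j}$, $a^{<j}$ and $a^{>j}$ be the corresponding sums. There are $O(\log n)$ scales, and each block of $a^j$ has norm at most $2^{-j/2}$.

Fix $a^{<j}$, $a^j$ and $v\in\mathbb V$. Condition on the Gaussian matrices outside scale $j$. As a function of the remaining real standard Gaussian coordinates, $\Psi(a^{\le j},v)$ has mean $\Psi(a^{<j},v+v_{a^j})$. Its Lipschitz constant is at most

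$$2\tau d^{-1/2}\sqrt{n_3}\,2^{-j/2}=2\tau(2^jn)^{-1/2}.$$

By Gaussian concentration,

$$\big|\Psi(a^{\le j},v)-\Psi(a^{<j},v+v_{a^j})\big|\le n^{-1/16} \tag{19}$$

fails with probability at most $2\exp(-2^jn^{7/8}/(8\tau^2))$. There are at most $\exp(C2^jr\log n)$ choices for the positions and rounded values of $a^{<j}$ and $a^j$. Since $r\le\sqrt n$, a union bound gives (19) for all these choices, all $j$ and all $v\in\mathbb V$.

**Summation.** We have the telescoping identity

$$\Psi(a,0)-\Psi(0,v_a)=\sum_j\Big[\Psi(a^{\le j},v_{a^{>j}})-\Psi(a^{<j},v_{a^{>j}}+v_{a^j})\Big].$$

In each term, replace $v_{a^{>j}}$ by a nearest element of $\mathbb V$. By (18) and (19), the sum is $O(n^{-1/16}\log n)$. This proves (17).

Horizontal slices of $\mathcal A\mathcal Q$ are handled in the same way, since transposing frontal slices preserves the random subspace model. ∎
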